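# Uniform Convergence of the Affine Scaling Algorithm for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the second order affine scaling algorithm converges uniformly with respect to the problem data, and we show that it does. Consider a convex quadratic program with $n$ nonnegative variables, a strictly feasible point and a nonempty bounded optimal set, and fix a radius $\beta\in(0,1)$. Let $\kappa_0$ measure the centrality of the starting point, with $\kappa_0=n$ on the central path. We prove that this measure never exceeds $\exp(T)\kappa_0$, and that the optimality gap is reduced by a factor $\epsilon$ after $(\sqrt n/\beta)\log(1/\epsilon)+T\log(2\kappa_0)$ iterations. The number $T$ depends only on $\beta$ and the dimensions. For fixed $\beta$ it is singly exponential in $n$, and it is polynomial in $n$ when the dimension of the feasible region is also fixed. No nondegeneracy assumption, condition number or input size is involved. The analysis shows that every run consists of at most $T$ stretches, in each of which the variables follow power laws with exponents $0$, $1/2$ and $1$, up to a factor $\exp(T)$.

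## 1 Introduction

Dikin's affine scaling (AS) algorithm [5] moves from a strictly feasible point to a minimizer of the objective function over a scaled ellipsoid of radius $\beta$ centered at that point. For convex quadratic programming (QP) it is known as the second order AS algorithm; see also Ye and Tse [17]. For degenerate linear programming (LP) problems, convergence was proved by Tseng and Luo [11] with a radius depending on the data, by Tsuchiya [12] with $\beta=1/8$, and by Tsuchiya and Muramatsu [14] for a long-step variant. For degenerate QP problems, Sun [10] obtained the asymptotic rate $1-\beta/\sqrt n$ and proved optimality of the limit when $\beta$ is exponentially small in the input size. Monteiro and Tsuchiya [8] then proved convergence for a constant radius, with $\beta\le 2/3$ in their 1995 manuscript and $\beta<1$ in the journal version.

The radius in [8] is independent of the data, but the estimates are not. They concern the tail of a single sequence, and their constants come from Hoffman-type error bounds and from arguments by contradiction. This leaves a basic question open. Fix $n$ and $\beta$, and start on the central path. Can suitable data drive the iterates arbitrarily far from the path, or hold them near a nonoptimal face for arbitrarily many iterations?

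In this paper we show that neither can happen. Assume that the problem has a strictly feasible point and a nonempty bounded optimal set, and let $\beta\in(0,1)$. Let $f$ be the objective function, $f^*$ its optimal value and $d$ the dimension of the feasible region. Put

$$T=\left(\frac{\min\{4^n,(2n+1)^d\}}{\beta(1-\beta)}\right)^{C},$$

where $C$ is a sufficiently large absolute constant. Let $\kappa(x)$ be the maximum of $\sum_i z_i/x_i$ over the feasible points $z$ with $f(z)\le f(x)$. We prove the following statements.

1. Every finite run splits into at most $T$ stretches. In each stretch, and up to a factor $\exp(T)$, every variable is constant, proportional to $|f(x^k)-\gamma|^{1/2}$, or proportional to $|f(x^k)-\gamma|$, for a level $\gamma$ attached to the stretch (Theorem 3.4).
2. All iterates satisfy $\kappa(x^k)\le\exp(T)\,\kappa(x^0)$ (Theorem 4.4). No bound of this kind holds for $\beta=1$.
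3. All iterates satisfy
$$f(x^k)-f^*\le(2\kappa(x^0))^T\,(1-\beta/\sqrt n)^k\,(f(x^0)-f^*)$$
(Theorem 4.5). The ratio $1-\beta/\sqrt n$ cannot be lowered.

It follows that the total variation of each variable is at most $T$ times its supremum, and that the limit lies in the relative interior of the optimal set (Corollary 4.6). The latter fact answers the question on the support of the limit raised at the end of the manuscript [8]. We know of no earlier data-independent bounds of the types 1–3 for the AS algorithm with a constant radius, even for LP.

The closest results concern other objects. Vavasis and Ye [16] divided the central path of an LP into straight and curved parts, and Allamigeon et al. [2] studied its piecewise linear logarithmic limit. A path-following method designed for the purpose solves any LP in a singly exponential number of iterations, independently of the data [3]. Those methods stay near the central path by construction, whereas the AS algorithm has no centering step. For successive minimization over Euclidean balls, Richtárik and Li [9] obtain bounds whose constants depend only on the dimension; their argument uses a fixed metric.

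Our tools descend from the two used in [8]. The first is Tsuchiya's decomposition of the scaled projection matrix [13], which we replace by an estimate with no data-dependent constant. It rests on a Cauchy–Binet expansion of the kind used in Dikin's convergence proof (see [15]), and involves circuit ratios like those in [4]. The second is Tsuchiya's local Karmarkar potential function [12], which we apply separately to the linear and quadratic parts of the objective function. The idea of controlling a potential function for radii up to one is due to Dikin (see [6]).

The paper is organized as follows. Section 2 describes the algorithm and divides a run into phases according to the objective value. Section 3 subdivides the phases into regimes in which the power laws hold. Section 4 proves the bounds on centrality and on the optimality gap. Appendix A contains an inequality for the potential function, and Appendix B proves the projection estimate.

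We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm. The subvector of $x$ indexed by $I$ is $x_I$. We put $X=\mathrm{diag}(x)$ and $X^k=\mathrm{diag}(x^k)$. The closed interval with endpoints $u$ and $u'$, in either order, is $[u,u']$.

## 2 Notation and preliminary results

In this section we state the algorithm and derive its basic properties. The problem is

$$\text{minimize } f(x)=\tfrac12x^TQx+c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric and positive semidefinite. Let $\mathcal P=\{x\mid Ax=b\}$, and let $\mathcal P^+$ and $\mathcal P^{++}$ consist of its nonnegative and its positive points. Let $H$ be the null space of $A$, and put $d=n-m$ and $G=Q^{1/2}$. The following assumption is in force throughout.

**Assumption 2.1** *(A) $\mathrm{rank}(A)=m<n$, where $m=0$ is allowed; (B) $\mathcal P^{++}\neq\emptyset$; (C) the optimal set of (1) is nonempty and bounded.*

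**Algorithm AS:** Choose $x^0\in\mathcal P^{++}$ and $\beta\in(0,1)$. For $k=0,1,\dots$, stop if $x^k$ is optimal. Otherwise let $x^{k+1}$ minimize $f$ over

$$\mathcal E(x^k)=\{x\in\mathcal P\mid\|(X^k)^{-1}(x-x^k)\|\le\beta\}.$$

The passage from $x^k$ to $x^{k+1}$ is *step $k$*. With $v^k=(X^k)^{-1}(x^k-x^{k+1})$ and $\lambda=-\log(1-\beta)$, we have

$$|\log(x_i^{k+1}/x_i^k)|=|\log(1-v_i^k)|\le\lambda. \tag{2}$$

By (C), the level sets of $f$ on $\mathcal P^+$ are compact. For $x\in\mathcal P^{++}$ define

$$\kappa(x)=\max\{e^TX^{-1}z\mid z\in\mathcal P^+,\ f(z)\le f(x)\}\ \ge n. \tag{3}$$

Let $x^c$ maximize $\sum_i\log z_i$ over the same set; these maximizers form the central path. The optimality condition for $x^c$ says that $\sum_iz_i/x_i^c\le n$ on this set. Hence $x^c/\kappa(x)\le x\le nx^c$, and $\kappa(x)=n$ when $x=x^c$.

**Convention on constants.** Put

$$\Theta=\frac1{\beta(1-\beta)}\sum_{j=0}^d\binom{2n}j\ \le\ \frac{\min\{4^n,(2n+1)^d\}}{\beta(1-\beta)}. \tag{4}$$

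*The notation $\xi=\mathcal O(\eta)$ always means that $|\xi|\le\Theta^C\eta$ for an absolute constant $C$.* Thus $n$, $1/\beta$ and $1/(1-\beta)$ are $\mathcal O(1)$. No implied constant depends on $A,b,c,Q,x^0$ or the iteration index.

We fix an arbitrary $K$ such that $x^K$ is generated and is not optimal, and study $x^0,\dots,x^K$. No bound will depend on $K$.

**Lemma 2.2** *For $k<K$ we have $\|v^k\|=\beta$, and there is $t_k>0$ such that*

$$(v^k)^T(X^k)^{-1}h=t_k\nabla f(x^{k+1})^Th,\qquad\forall h\in H, \tag{5}$$

$$f(x^k)-f(x^{k+1})=\beta^2/t_k+\tfrac12\|G(x^k-x^{k+1})\|^2. \tag{6}$$

**Proof.** The multiplier of the ellipsoidal constraint is positive, since otherwise $x^{k+1}$ would minimize $f$ over $\mathcal P$. This gives $\|v^k\|=\beta$ and (5). Expanding $f$ at $x^{k+1}$ gives (6). ∎

**Lemma 2.3** *There is a set $\mathcal C$ of $\mathcal O(1)$ real numbers, containing $f^*$, with the following property. Let $x\in\mathcal P^{++}$, $x'\in\mathcal P$, $\tau>0$ and $v=X^{-1}(x-x')$. If $\|v\|\le1$ and $v^TX^{-1}h=\tau\nabla f(x')^Th$ for all $h\in H$, then*

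$$\mathrm{dist}(f(x'),\mathcal C)\le10n^2/\tau.$$

**Proof.** The set $\mathcal M=\{(z,s)\mid z\in\mathcal P,\ s-\nabla f(z)\in H^\perp\}$ is an affine space of dimension $n$. Call a point of $\mathcal M$ *basic* if no other point of $\mathcal M$ vanishes on all its zero coordinates. A basic point is determined by $n$ independent equations of the form $z_i=0$ or $s_i=0$, at most $d$ of which involve $z$. So there are at most $\sum_{j\le d}\binom nj^2\le\Theta^2$ basic points. Let $\mathcal C$ consist of $f^*$ and the values $f(z)$ at these points.

Put $s'=X^{-1}v/\tau$. Then $(x',s')\in\mathcal M$, and the norm $\|X^{-1}z\|_1+\|\tau Xs\|_1$ is at most $2n+n$ at this point. Among the minimizers of this norm over $\mathcal M$, choose $(z,s)$ with the most zero coordinates.

This point is basic. Otherwise $\mathcal M$ would contain a line through it on which those coordinates vanish. The norm would be locally affine on the line, hence locally constant, and we could move until one more coordinate vanished. Finally,

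$$|f(x')-f(z)|=\tfrac12|(s'+s)^T(x'-z)|\le(4n)(5n)/(2\tau).\qquad∎$$

Put $\delta_k=\mathrm{dist}(f(x^k),\mathcal C)$. Partition the real line into $2|\mathcal C|$ intervals on each of which $\mathrm{dist}(\cdot,\mathcal C)$ is affine. The indices $k\le K$ for which $f(x^k)$ lies in a given interval are consecutive, and we call them a *phase*. There are $\mathcal O(1)$ phases.

For each phase there is $\gamma\in\mathcal C$ such that either $\delta_k=f(x^k)-\gamma$ throughout, or $\delta_k=\gamma-f(x^k)$ throughout. We call the phase *contracting* in the first case and *expanding* in the second. A *step of* a set of indices is a step $k$ such that both $k$ and $k+1$ belong to the set.

Given a phase, let $\bar x$ be its last iterate if it is contracting, and its first iterate if it is expanding. Put $\ell(z)=\nabla f(\bar x)^T(z-\bar x)$, so that

$$f(z)-f(\bar x)=\ell(z)+\tfrac12\|G(z-\bar x)\|^2. \tag{7}$$

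Write $\ell_k=\ell(x^k)$, $r_k=\|G(x^k-\bar x)\|$ and $\theta=\beta^2/(20n^2)$.

**Lemma 2.4** *In every phase the following statements hold:*

*(a) each step $k$ satisfies $t_k\delta_{k+1}\le10n^2$ and $t_k\max\{\delta_k,\delta_{k+1}\}\ge\beta^2$;*

*(b) each step $k$ satisfies $\min\{\delta_k,\delta_{k+1}\}\le\exp(-\theta)\max\{\delta_k,\delta_{k+1}\}$;*

*(c) each index $k$ satisfies $r_k^2=\mathcal O(\delta_k)$ and $\ell_k=\mathcal O(\delta_k)$.*

**Proof.** By (6) and Lemma 2.3, $|\delta_k-\delta_{k+1}|\ge\beta^2/t_k\ge2\theta\delta_{k+1}$. This gives (a) and (b). Relation (6) also gives $\|G(x^l-x^{l+1})\|^2\le2\max\{\delta_l,\delta_{l+1}\}$. Summing the square roots over the steps between $x^k$ and $\bar x$ and using (b), we get $r_k=\mathcal O(\sqrt{\delta_k})$. The bound on $\ell_k$ follows from (7). ∎

## 3 The regimes of the algorithm

In this section we show that a variable can move appreciably only when $x_i/\delta$ or $x_i/\sqrt\delta$ comes near one of $\mathcal O(1)$ special values. The power laws follow from this fact. We begin with the projection estimate, which is proved in Appendix B.

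**Lemma 3.1** *Let $\mathsf w_1,\dots,\mathsf w_p$ be linear forms that span the dual space of $H$, and let $\mathsf a,\mathsf b$ be linear forms on $H$. There is a set $U$ of at most $\binom p{d-1}$ real numbers with the following property. For arbitrary positive weights $D_i$, let $\langle\cdot,\cdot\rangle_*$ be dual to the inner product $\sum_iD_i^2\,\mathsf w_i(h)\mathsf w_i(h')$. Then, for all $\sigma,\sigma'>0$,*

$$|\langle\sigma\mathsf a,\sigma'\mathsf b\rangle_*|\le\left(\|\sigma\mathsf a\|_*^2+\|\sigma'\mathsf b\|_*^2\right)\exp\left(-\mathrm{dist}(\log(\sigma/\sigma'),U)\right).$$

Fix a phase. Apply the lemma with the $2n$ forms $h_i$ and $(Gh)_r$ as the $\mathsf w$'s, and with $(\mathsf a,\mathsf b)$ equal to each of the pairs

$$(\nabla f(\bar x)^Th,\ h_i),\qquad((Gh)_r,\ h_i),\qquad(\nabla f(\bar x)^Th,\ (Gh)_r).$$

From now on $U$ is the union of the resulting sets and $\{0\}$. Thus $|U|=\mathcal O(1)$. We put $E(u)=\exp(-\mathrm{dist}(u,U))$.

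Consider a step $k$ of the phase, and write $x=x^k$. For $0<\tau\le t_k$, equip $H$ with the inner product

$$\langle h,h'\rangle=h^TX^{-2}h'+\tau h^TQh',$$

and define the forms

$$\mathsf x_i(h)=h_i/x_i,\qquad\mathsf g_r(h)=\sqrt\tau\,(Gh)_r,\qquad\mathsf c(h)=\tau\nabla f(\bar x)^Th.$$

Let $x(\tau)$ minimize $\tau f(z)+\frac12\|X^{-1}(z-x)\|^2$ over $z\in\mathcal P$. Put $v(\tau)=X^{-1}(x-x(\tau))$ and $y(\tau)=\sqrt\tau\,G(x(\tau)-\bar x)$. The optimality condition is

$$v(\tau)^TX^{-1}h=\tau\nabla f(x(\tau))^Th=\mathsf c(h)+\sum_ry_r(\tau)\,\mathsf g_r(h),\qquad\forall h\in H. \tag{8}$$

By (5), $x(t_k)=x^{k+1}$. Let $\dot v$ be the derivative of $v$ with respect to $\log\tau$. Differentiating the first equality in (8) gives

$$\langle X\dot v,h\rangle=v(\tau)^TX^{-1}h,\qquad\forall h\in H. \tag{9}$$

**Lemma 3.2** *For $0<\tau\le t_k$ we have $\|v(\tau)\|^2\le2\tau\max\{\delta_k,\delta_{k+1}\}$ and $\|y(\tau)\|=\mathcal O(1)$. Moreover,*

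$$\begin{aligned}\langle\mathsf c,\mathsf x_i\rangle_*&=\mathcal O(E(\log(\tau x_i))),\\ \langle\mathsf g_r,\mathsf x_i\rangle_*&=\mathcal O(E(\log(\sqrt\tau\,x_i))),\\ \langle\mathsf c,\mathsf g_r\rangle_*&=\mathcal O(E(\log\sqrt\tau)).\end{aligned} \tag{10}$$

**Proof.** Taking $h=X\dot v$ in (9) shows that $\|v(\tau)\|$ is nondecreasing. Hence $x(\tau)\in\mathcal E(x^k)$. The minimizing properties of $x(\tau)$ and $x^{k+1}$ give

$$\|v(\tau)\|^2\le2\tau[f(x^k)-f(x(\tau))],\qquad\|G(x(\tau)-x^{k+1})\|^2\le2[f(x(\tau))-f(x^{k+1})].$$

So $f(x(\tau))$ lies between $f(x^{k+1})$ and $f(x^k)$, and the first claim follows.

By Lemma 2.3, both $f(x(\tau))$ and $f(x^{k+1})$ are within $10n^2/\tau$ of $\gamma$. The second inequality above and Lemma 2.4(c) now give $\|y(\tau)\|=\mathcal O(1)$. The forms $\mathsf x_i$ and $\mathsf g_r$ have dual norm at most $1$, and (8) gives $\|\mathsf c\|_*\le1+\|y(\tau)\|$. Thus (10) follows from Lemma 3.1. ∎

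For an index $k$ of the phase with $\delta_k>0$, define

$$u_{ij}^k=\log\left(x_i^k/\delta_k^{1/j}\right),\qquad i=1,\dots,n,\quad j=1,2.$$

**Lemma 3.3** *Let $k$ be a step of the phase with $\delta_k,\delta_{k+1}>0$. Let $D_i^k$ be the distance from $U$ to the union of the two segments $[u_{ij}^k,u_{ij}^{k+1}]$, $j=1,2$. Then $v_i^k=\mathcal O(\exp(-D_i^k/3))$.*

**Proof.** Write $D=D_i^k$ and $\tau_0=\exp(-2D/3)/\max\{\delta_k,\delta_{k+1}\}$. By Lemma 3.2, $\|v(\tau)\|\le\sqrt2\exp(-D/3)$ for $\tau\le\min\{\tau_0,t_k\}$. So we may assume that $\tau_0<t_k$, and it remains to bound $v_i(t_k)-v_i(\tau_0)$. Relations (8), (9) and (10) give

$$\dot v_i=\langle\mathsf c,\mathsf x_i\rangle_*+\sum_ry_r(\tau)\langle\mathsf g_r,\mathsf x_i\rangle_*=\mathcal O\Big(\sum_{j=1,2}E(\log(\tau^{1/j}x_i))\Big).$$

Let $\tau\in[\tau_0,t_k]$. By (2) and Lemma 2.4(a), $\log(\tau^{1/j}x_i)$ is within $2D/3+\lambda+\log(10n^2)$ of the $j$th segment. Its distance from $U$ is therefore at least $D'=D/3-\lambda-\log(10n^2)$. Whatever the sign of $D'$, the integral of $E$ over $\{u\mid\mathrm{dist}(u,U)\ge D'\}$ is at most

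$$2|U|\exp(-D')=\mathcal O(\exp(-D/3)).$$

Integrating $\dot v_i$ with respect to $\log\tau$ completes the proof. ∎

We can now describe the whole run.

**Theorem 3.4** *Suppose that Assumption 2.1 holds and $\beta\in(0,1)$. Then $\{0,\dots,K\}$ can be partitioned into $\mathcal O(1)$ intervals, called regimes, each contained in a phase, with the following property. On every regime $\{k_0,\dots,k_1\}$ with $k_0<k_1$ we have $\delta_k>0$, and there is a partition $(B,J,N)$ of $\{1,\dots,n\}$ with $J\cup N\ne\emptyset$ such that*

$$\log(x_i^l/x_i^k)=\alpha_i\log(\delta_l/\delta_k)+\mathcal O(1),\qquad k_0\le k,l\le k_1, \tag{11}$$

*where $\alpha_i$ equals $0$ on $B$, $1/2$ on $J$ and $1$ on $N$. Moreover, $\sum_{k=k_0}^{k_1-1}|v_i^k|=\mathcal O(1)$ for $i\in B$.*

**Proof.** It suffices to partition one phase. By Lemma 3.3, there is a positive $R_0=\mathcal O(1)$ such that

$$D_i^k\ge R_0\ \Longrightarrow\ |v_i^k|\le\theta/8\ \Longrightarrow\ |\log(1-v_i^k)|\le\theta/4. \tag{12}$$

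Put $R=R_0+3\lambda$ and $Z=\{u\mid\mathrm{dist}(u,U)\le R\}$. Call the connected components of $Z$ and of its complement *cells*. There are at most $2|U|+1$ cells.

Call an index $k$ *exceptional* if $\delta_k=0$ or if $\frac12\log\delta_k$ is within $4R$ of the difference set $U-U$. By Lemma 2.4(b), there are $\mathcal O(1)$ exceptional indices. Since $u_{i2}^k-u_{i1}^k=\frac12\log\delta_k$,

$$k\text{ is exceptional if, for some }i,\text{ both }u_{i1}^k\text{ and }u_{i2}^k\text{ are within }2R\text{ of }U. \tag{13}$$

Let $s=1$ in a contracting phase and $s=-1$ in an expanding one. Then

$$s(u_{ij}^{k+1}-u_{ij}^k)=s\log(1-v_i^k)+\tfrac1j|\log(\delta_{k+1}/\delta_k)|. \tag{14}$$

We say that $u_{ij}$ moves *backward* in step $k$ if this number is negative. We claim that a backward move into a different cell can occur only when $k$ is exceptional.

Indeed, a backward move requires $|\log(1-v_i^k)|>\theta/2$, so $D_i^k<R_0$ by (12). It also requires $|\log(\delta_{k+1}/\delta_k)|\le2\lambda$, so both segments in Lemma 3.3 have length at most $3\lambda$. If $u_{ij}$ changes its cell, its segment contains a point at distance exactly $R$ from $U$. This segment is then at distance at least $R_0$ from $U$, so the other one is at distance less than $R_0$. The claim follows from (13).

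Consequently each $u_{ij}$ changes its cell $\mathcal O(1)$ times. Cut the phase between $k$ and $k+1$ whenever one of the following occurs:

- $k$ or $k+1$ is exceptional;
- some $u_{ij}$ changes its cell;
- the segment $[\frac12\log\delta_k,\frac12\log\delta_{k+1}]$ meets $U-U$.

There are $\mathcal O(1)$ cuts. The resulting intervals are the regimes.

Consider a regime with $k_0<k_1$. It has no exceptional index, and each $u_{ij}$ stays in one cell. Let $N=\{i\mid u_{i1}\in Z\}$ and $J=\{i\mid u_{i2}\in Z\}$, and let $B$ contain the remaining indices. By (13), $N\cap J=\emptyset$. Each component of $Z$ has length at most $2R|U|$, which proves (11) on $J\cup N$.

Let $i\in B$. Then $D_i^k\ge R_0$ at every step, so the number (14) is at least $\theta/4$. Define the *depth* of step $k$ in the regime by

$$\mu_k=\min\{k-k_0,\ k_1-k-1\}.$$

Since $[u_{ij}^{k_0},u_{ij}^{k_1}]$ avoids $U$, we get $D_i^k\ge\theta\mu_k/4$. Lemma 3.3 now gives $\sum_k|v_i^k|=\mathcal O(1)$, and hence (11). Finally, $B$ cannot contain every index, because $\|v^k\|=\beta>\sqrt n\,\theta/8$. ∎

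Applying (11) within regimes and (2) across cuts, we obtain, for indices $k\le l$ of one phase,

$$x^l\le\exp(\mathcal O(1))\,x^k\ \text{ if it is contracting},\qquad x^k\le\exp(\mathcal O(1))\,x^l\ \text{ if it is expanding}. \tag{15}$$

## 4 Uniform convergence proof

Theorem 3.4 still permits a long regime in which the iterates approach a wrong face. The goal of this section is to exclude this and to derive the main results.

Until Theorem 4.4 we fix a regime $\{k_0,\dots,k_1\}$, with $k_0<k_1$, in a contracting phase. A quantity attached to its steps is *negligible* if its norm at step $k$ is at most

$$\exp(C_1-\mu_k/C_1)\qquad\text{for some }C_1=\mathcal O(1),\ C_1\ge1.$$

A negligible quantity remains negligible when multiplied by $\exp(\mathcal O(1))$. The symbol $\varepsilon_k$ denotes a bound of the displayed form, where $C_1$ may grow from one occurrence to the next.

The first lemma says that, deep inside the regime, the variables in $N$ respond only to the linear term of (7), and those in $J$ only to the quadratic term.

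**Lemma 4.1** *Let $k$ be a step of the regime. Write $x=x^k$, $v=v^k$, $t=t_k$ and $y^+=\sqrt t\,G(x^{k+1}-\bar x)$. Then:*

*(a) $\log(\delta_k/\delta_{k+1})=\mathcal O(1)$, $\log(t\delta_k)=\mathcal O(1)$ and $\|y^+\|=\mathcal O(1)$;*

*(b) $v^TX^{-1}\bar x$ is negligible;*

*(c) for every $z\in\mathcal P^+$, with $\zeta=\sqrt t\,G(z-\bar x)$,*

$$\Big|\sum_{i\in N}\frac{v_iz_i}{x_i}-t\ell(z)\Big|+\Big|\sum_{i\in J}\frac{v_iz_i}{x_i}-\zeta^Ty^+\Big|\le\varepsilon_k\left(1+e^TX^{-1}z+\|\zeta\|\right).$$

**Proof.** The first bound in (a) follows from (2) and (11) with $i\in J\cup N$. The other two follow from Lemma 2.4.

Use the inner product of Section 3 with $\tau=t$. Let $\hat h\in H$ represent the form $\mathsf c$, and put

$$\hat v=X^{-1}\hat h,\qquad w=\sqrt t\,G\hat h,\qquad y=\sqrt t\,G(x-\bar x).$$

By (a) and Lemma 2.4(c), $\|y\|\le\exp(\mathcal O(1))$. By (5), the vector $Xv$ represents the form $t\nabla f(x)^Th=\mathsf c(h)+\sum_ry_r\mathsf g_r(h)$. Hence

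$$\hat v_i=\langle\mathsf c,\mathsf x_i\rangle_*,\qquad v_i-\hat v_i=\sum_ry_r\langle\mathsf g_r,\mathsf x_i\rangle_*,\qquad w_r=\langle\mathsf c,\mathsf g_r\rangle_*. \tag{16}$$

Suppose that $\alpha_i\ne1/j$. Then $u_{ij}$ stays in a cell that avoids $U$, and (11) gives

$$u_{ij}^l-u_{ij}^k=(\alpha_i-1/j)\log(\delta_l/\delta_k)+\mathcal O(1).$$

Taking $l=k_0$ and $l=k_1$, we see that $\mathrm{dist}(u_{ij}^k,U)\ge\theta\mu_k/2-\mathcal O(1)$. The third kind of cut and the inclusion $-U\subseteq U-U$ similarly give $\mathrm{dist}(-\frac12\log\delta_k,U)\ge\theta\mu_k/2$.

By (a), (10) and (16), the following are therefore negligible: $w$, the components of $\hat v$ outside $N$, and the components of $v-\hat v$ outside $J$. Thus, up to negligible errors, $\hat v$ and $v-\hat v$ equal $v_N$ and $v_J$ extended by zeros.

By (15), $\bar x\le\exp(\mathcal O(1))x^{k_1}$. So (11) shows that $\bar x_i/x_i$ is negligible for $i\in J\cup N$, and at most $\exp(\mathcal O(1))$ for $i\in B$. It follows that $\hat v^TX^{-1}\bar x$ and $(v-\hat v)^TX^{-1}\bar x$ are negligible, which proves (b).

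Finally, the definition of $\hat h$ and relation (5) give the identities

$$\hat v^TX^{-1}(z-\bar x)=t\ell(z)-\zeta^Tw,\qquad v^TX^{-1}(z-\bar x)=t\ell(z)+\zeta^Ty^+. \tag{17}$$

The first identity and the difference of the two yield (c). ∎

We treat the two blocks together. Let $(I,j,\rho_k)$ stand for $(N,1,\ell_k)$ or for $(J,2,r_k)$, and assume that $I\neq\emptyset$. Put $\sigma_k=e^Tv_I^k$ and $\nu_k=\|v_I^k\|^2$. Lemma 4.1(c), with $z=x^{k+1}$ and with $z=x^k$, gives

$$|\sigma_k-\nu_k-t_k\rho_{k+1}^j|\le\varepsilon_k,\qquad\sigma_k\le t_k\rho_k\rho_{k+1}^{j-1}+\varepsilon_k. \tag{18}$$

Choose $M=\mathcal O(1)$ with $M\ge10n^2$ and $|\rho_k|^j\le M\delta_k$ throughout the regime. Put $\eta=\theta^2(1-\beta)^2/(32M)$, and define

$$\phi_k=\max\{\rho_k,(\eta\delta_k)^{1/j}\},\qquad a_k=1-\frac{\phi_{k+1}}{\phi_k},\qquad\psi_k=|I|\log\phi_k-\sum_{i\in I}\log x_i^k.$$

Thus $\psi_k$ is a local Karmarkar potential function for the block $I$. Since $\eta\delta_k\le\phi_k^j\le M\delta_k$, relation (11) shows that

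$$\psi_k-\psi_l=\mathcal O(1),\qquad k_0\le k,l\le k_1. \tag{19}$$

**Lemma 4.2** *There is $\bar a\in(0,1)$ with $1/\bar a=\mathcal O(1)$ such that every step whose depth exceeds a suitable $\mathcal O(1)$ threshold satisfies $a_k\ge\bar a$ and at least one of the inequalities*

$$\max_{i\in I}v_i^k\le a_k,\qquad a_k\sigma_k-\nu_k\ge-\varepsilon_k.$$

**Proof.** We first show that

$$\nu_k\le t_k\rho_k^j+\varepsilon_k. \tag{20}$$

For $j=2$ this follows from (18), because $r_kr_{k+1}-r_{k+1}^2\le r_k^2$. For $j=1$, (18) gives $0\le\nu_l\le t_l(\ell_l-\ell_{l+1})+\varepsilon_l$ at every step $l$. It therefore suffices to bound $t_k\ell_{k+1}$ from below by a negligible quantity. Summation gives

$$t_k\ell_{k+1}\ge t_k\ell_{k_1}-\sum_{k<l<k_1}\varepsilon_l\,t_k/t_l.$$

By Lemma 2.4, $t_k\ell_{k_1}=\mathcal O(\exp(-\theta\mu_k))$ and $t_k/t_l=\mathcal O(\exp(-\theta(l-k)))$. Taking $C_1\ge2/\theta$, we also have $\varepsilon_l\le\varepsilon_k\exp(\theta(l-k)/2)$. So the right-hand side is negligible, and (20) holds.

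If $a_k\ge\beta$, the conclusion is immediate. Assume that $a_k<\beta$, so that $\phi_k<\phi_{k+1}/(1-\beta)$. Then $\delta_k=\mathcal O(\delta_{k+1})$, and hence $1/(t_k\delta_{k+1})=\mathcal O(1)$.

Suppose first that $\phi_{k+1}=(\eta\delta_{k+1})^{1/j}$. Then $1-a_k\le(\delta_{k+1}/\delta_k)^{1/j}\le\exp(-\theta/2)$, so $a_k\ge\theta/4$. By (20),

$$\nu_k\le t_k\phi_k^j+\varepsilon_k\le\eta M/(1-\beta)^2+\varepsilon_k\le\theta^2/16$$

at sufficient depth. Thus $\max_{i\in I}v_i^k\le a_k$.

Suppose next that $\phi_{k+1}=\rho_{k+1}$. Then $(1-a_k)\rho_k\le\rho_{k+1}$ and $0<1-a_k\le M/\eta$. So (18) gives $(1-a_k)\sigma_k\le\sigma_k-\nu_k+\varepsilon_k$, which is the second inequality of the lemma. At sufficient depth, (18) also gives $\sigma_k\ge\eta t_k\delta_{k+1}/2$, whence $1/\sigma_k=\mathcal O(1)$. Since $\nu_k\ge\sigma_k^2/n$, we obtain

$$a_k\ge(\nu_k-\varepsilon_k)/\sigma_k\ge\sigma_k/(2n)$$

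at sufficient depth. All the depth thresholds used are $\mathcal O(1)$. ∎

The next result shows that, deep inside the regime, all variables of a block decrease together at regular intervals.

**Lemma 4.3** *There are an integer $W=\mathcal O(1)$ and numbers $\bar\mu=\mathcal O(1)$ and $\bar v>0$, with $1/\bar v=\mathcal O(1)$, such that any $W$ consecutive steps of depth at least $\bar\mu$ include a step with $\min_{i\in I}v_i^k>\bar v$.*

**Proof.** Put $\bar v=\bar a^2(1-\beta)/(1000n)$. Choose $\bar\mu$ so that, at depth at least $\bar\mu$, Lemma 4.2 applies with $\varepsilon_k\le\bar v$. Consider such a step with $v_{i_0}^k\le\bar v$ for some $i_0\in I$, and write $a=a_k$, $v=v^k$. In view of (19), it suffices to prove that

$$\psi_k-\psi_{k+1}=\sum_{i\in I}\log\frac{1-v_i}{1-a}\ge\frac a{50}. \tag{21}$$

If $\max_{i\in I}v_i\le a$, every term is nonnegative and the term $i_0$ is at least $a-2\bar v$. So (21) holds.

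Otherwise $a<\beta$, and the set $I'=\{i\in I\setminus\{i_0\}\mid v_i>0\}$ satisfies

$$\sum_{i\in I'}v_i>a,\qquad\sum_{i\in I'}v_i(a-v_i)\ge-2\bar v.$$

With $a'=a+2\bar v/a$ we get $\sum_{i\in I'}v_i(a'-v_i)\ge0$. The choice of $\bar v$ gives $a'<1$ and $\log((1-a)/(1-a'))\le a/(250n)$. Lemma A.1, applied to $v_{I'}$ and $a'$, therefore yields

$$\sum_{i\in I'}\log(1-v_i)-(|I'|+1)\log(1-a)\ge0.03a-0.004a.$$

Also $\log(1-v_{i_0})\ge-2\bar v\ge-0.002a$, and the remaining terms in (21) are positive. This proves (21). ∎

We come to the two main results.

**Theorem 4.4** *There is an absolute constant $C$ such that, under Assumption 2.1 and for every $\beta\in(0,1)$, all iterates of Algorithm AS satisfy*

$$\kappa(x^k)\le\exp(\Theta^C)\,\kappa(x^0).$$

**Proof.** By (2), a final step to an optimal point multiplies $\kappa$ by at most $1/(1-\beta)$. So it suffices to bound $\kappa(x^K)$. Fix $z\in\mathcal P^+$ with $f(z)\le f(x^K)$, and put

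$$F_I(k)=\sum_{i\in I}z_i/x_i^k,\qquad F(k)=1+e^T(X^k)^{-1}z.$$

We show that

$$F(k)\le\exp(\mathcal O(1))\,F(k_0) \tag{22}$$

throughout every regime. There are $\mathcal O(1)$ regimes, and (2) controls the steps between them. Hence (22) implies $F(K)\le\exp(\mathcal O(1))F(0)\le\exp(\mathcal O(1))\kappa(x^0)$, as required.

In an expanding phase, (22) follows from (15). Consider a regime in a contracting phase, and take $W,\bar\mu,\bar v$ valid for both blocks. Let $k,\dots,k+W-1$ be steps of depth at least $\mu^*$, where $\mu^*\ge\bar\mu$ will be chosen below. By Lemma 4.3, these steps include a step $k'$ with $v_N^{k'}\ge\bar ve$ and a step $k''$ with $v_J^{k''}\ge\bar ve$. For an empty block any step will do.

Put $\zeta^l=\sqrt{t_l}\,G(z-\bar x)$ and $\Phi=F(k)+\|\zeta^k\|^2\ge1$. Let $\varepsilon$ be the largest of the bounds $\varepsilon_l$ of Lemma 4.1(c) over these steps; we take $\mu^*$ large enough that $\varepsilon\le1$. By (2) and Lemma 4.1(a), $t_l$ and each $x_i^l$ vary over these steps by a factor $\exp(\mathcal O(1))$ that does not depend on $\mu^*$.

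Since $f(z)\le f(\bar x)$, relation (7) gives $t_l\ell(z)\le-\|\zeta^l\|^2/2$. Lemma 4.1(c), at steps $k'$ and $k''$, now yields

$$\begin{aligned}\bar vF_N(k')+\tfrac12\|\zeta^{k'}\|^2&\le\varepsilon\,(F(k')+\|\zeta^{k'}\|),\\ \bar vF_J(k'')&\le\mathcal O(\|\zeta^{k''}\|)+\varepsilon F(k'').\end{aligned}$$

The first inequality gives $F_N(k)+\|\zeta^k\|^2\le\exp(\mathcal O(1))\,\varepsilon\Phi$. The second then gives $F_J(k)\le\exp(\mathcal O(1))\sqrt\varepsilon\,\Phi$. Therefore

$$\Phi\le1+F_B(k)+\exp(\mathcal O(1))\sqrt\varepsilon\,\Phi.$$

Choose $\mu^*=\mathcal O(1)$ so that the last term is at most $\Phi/2$. Using (11) on $B$, we obtain

$$F(k)\le2(1+F_B(k))\le\exp(\mathcal O(1))F(k_0).$$

This proves (22) for $k_0+\mu^*\le k\le k_1-\mu^*-W$. Every other index of the regime is within $\mathcal O(1)$ of such an index or of $k_0$, so (2) completes the proof. ∎

**Theorem 4.5** *There is an absolute constant $C$ such that, under Assumption 2.1 and for every $\beta\in(0,1)$, all iterates of Algorithm AS satisfy*

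$$f(x^k)-f^*\le(2\kappa(x^0))^{\Theta^C}\left(1-\frac\beta{\sqrt n}\right)^k(f(x^0)-f^*).$$

*In particular, for $\epsilon\in(0,1)$, the gap is at most $\epsilon(f(x^0)-f^*)$ whenever*

$$k\ge\frac{\sqrt n}\beta\log\frac1\epsilon+\Theta^{C+1}\log(2\kappa(x^0)).$$

**Proof.** It suffices to treat the nonoptimal iterate $x^K$. Let $x^*$ be an optimal solution, and put

$$g_k=f(x^k)-f^*,\qquad\bar\kappa=\max_{k\le K}\kappa(x^k),\qquad\xi_k=|(v^k)^T(X^k)^{-1}x^*|\le\bar\kappa.$$

By convexity and (5),

$$t_kg_{k+1}+\beta^2\le(v^k)^T(X^k)^{-1}(x^k-x^*)\le\beta\sqrt n+\xi_k\le2\bar\kappa. \tag{23}$$

By (6), $t_kg_k\ge t_kg_{k+1}+\beta^2$. Hence

$$\frac{g_{k+1}}{g_k}\le1-\frac{\beta^2}{\beta\sqrt n+\xi_k}\le1-\frac\beta{\sqrt n}+\min\{1,\xi_k\}\le\Big(1-\frac\beta{\sqrt n}\Big)\exp\Big(\frac{\min\{1,\xi_k\}}{1-\beta}\Big).$$

Theorem 4.4 gives $\log(2\bar\kappa)=\mathcal O(\log(2\kappa(x^0)))$. So it remains to show that

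$$\sum_{k<K}\min\{1,\xi_k\}=\mathcal O(\log(2\bar\kappa)). \tag{24}$$

The steps between regimes contribute $\mathcal O(1)$.

Let $\{k',\dots,k''\}$ be an expanding phase with $k'<k''$. Since $f^*\in\mathcal C$, we have $\delta_{k''}\le g_{k''}\le g_{k'+1}$. Lemma 2.4(a) and (23) give

$$\delta_{k'+1}\ge\beta^2/t_{k'}\ge\beta^2g_{k'+1}/(2\bar\kappa)\ge\beta^2\delta_{k''}/(2\bar\kappa).$$

By Lemma 2.4(b), the phase has only $\mathcal O(\log(2\bar\kappa))$ steps.

Now consider a regime in a contracting phase, and put $\chi_k=t_k(f(\bar x)-f^*)$. By (23), $\chi_{k_1-1}\le2\bar\kappa$. Lemma 2.4 then gives $\chi_k=\mathcal O(\bar\kappa\exp(-\theta\mu_k))$.

Put $\zeta=\sqrt{t_k}\,G(x^*-\bar x)$. The optimality of $x^*$ gives $\|\zeta\|^2\le2\chi_k$, and then (7) gives $|t_k\ell(x^*)|\le2\chi_k$. By the second identity in (17) and Lemma 4.1(a),(b),

$$\xi_k\le\varepsilon_k+2\chi_k+\mathcal O(\sqrt{\chi_k}).$$

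Thus $\xi_k/\bar\kappa$ is negligible. At most two steps have any given depth, so the regime contributes $\mathcal O(\log(2\bar\kappa))$ to the sum. This proves (24). ∎

**Corollary 4.6** *Under Assumption 2.1 and for $\beta\in(0,1)$, there holds*

$$\sum_k|x_i^{k+1}-x_i^k|\le\Theta^C\sup_kx_i^k,\qquad i=1,\dots,n,$$

*with an absolute constant $C$. The limit $x^\infty$ of the iterates (the last iterate, if the algorithm stops) is optimal, and every optimal $z$ satisfies $z\le\exp(\Theta^C)\kappa(x^0)\,x^\infty$. In particular, $x^\infty$ lies in the relative interior of the optimal set.*

**Proof.** Put $\hat x_i=\sup_kx_i^k$, which is finite because the level sets are compact. We have $|x_i^{k+1}-x_i^k|=x_i^k|v_i^k|\le\hat x_i$. So the steps between regimes and a possible final step contribute $\mathcal O(\hat x_i)$.

By Theorem 3.4, a regime with $i\in B$ contributes $\mathcal O(\hat x_i)$. If $i\in J\cup N$, then (11) and Lemma 2.4(b) give

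$$x_i^k\le\hat x_i\min\{1,\exp(\mathcal O(1)-\theta\mu_k/2)\},$$

and the sum over the regime is again $\mathcal O(\hat x_i)$. Since $K$ was arbitrary, the first claim and the convergence of the iterates follow.

Theorem 4.5 shows that $x^\infty$ is optimal, and Theorem 4.4 gives the bound on $z$. Hence $x^\infty$ has the largest support among optimal solutions. The optimal set of a convex QP is the intersection of an affine space with the nonnegative orthant, so such a point lies in its relative interior. ∎

## Concluding Discussion

We have shown that, for a fixed radius $\beta\in(0,1)$, the loss of centrality and the convergence of Algorithm AS are controlled by the dimensions and the centrality of the starting point alone. Three features of the results cannot be improved.

First, the ratio in Theorem 4.5 is attained. For $f(x)=e^Tx$ on the orthant and $x^0=e$, we have $x^k=(1-\beta/\sqrt n)^ke$.

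Second, a term proportional to $\log\kappa(x^0)$ is needed in the iteration bound. For $n=1$, $f(x)=(x-1)^2$ and small $x^0$, we have $\kappa(x^0)=(2-x^0)/x^0$, while $x^k\le(1+\beta)^kx^0$.

Third, Theorem 4.4 has no analogue for $\beta=1$. For $0<\epsilon\le1$, minimize $x_1+\epsilon x_2$ subject to $x_2+x_3=2$ and $x\ge0$. Starting from $x^0=e$, we have $\kappa(x^0)\le4$ and

$$v^0=(1,\epsilon/2,-\epsilon/2)/\sqrt{1+\epsilon^2/2}.$$

Thus $0<x_1^1\le\epsilon^2/4$ and $f(x^1)\ge\epsilon/2$. The point $z=(\epsilon/2,0,2)$ shows that $\kappa(x^1)\ge2/\epsilon$.

We have not determined the best dependence on $n$. The exponential examples for affine scaling trajectories [7] and for the central path [2] suggest that the number of regimes cannot be bounded polynomially. The factor in Theorem 4.4 is doubly exponential in $n$, and we do not know whether a singly exponential factor suffices. It would also be interesting to obtain uniform bounds for the dual estimates, whose convergence was proved for the continuous LP trajectories in [1] and for Algorithm AS in [8].

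## Appendix A

In this appendix we prove the inequality used in Lemma 4.3. It is related to Dikin's estimate for unit steps (see [6]), and inequality (25) below is the second order bound underlying the analysis in [14].

**Lemma A.1** *Let $a\in(0,1)$, and let $v\in\mathbb R^p$ satisfy $v>0$, $\|v\|<1$ and $\sum_iv_i(a-v_i)\ge0$. Then*

$$S\equiv\sum_{i=1}^p\log(1-v_i)-(p+1)\log(1-a)\ge0.03\,a.$$

**Proof.** Put $L(s)=\log((1-s)/(1-a))$ and $\pi(s)=s(a-s)$. Then $S=L(0)+\sum_iL(v_i)$ and $L(0)\ge a$. Let $\omega=v_1$ be the largest component, so that $v_i\le1/\sqrt2$ for $i>1$. If $\omega\le a$, then $S\ge a$. Assume that $\omega>a$.

The inequality $\log(1+u)\ge u-u^2/(2\min\{1,1+u\})$, valid for $u>-1$, gives

$$(1-a)L(s)\ge\frac{\pi(s)}a+(a-s)^2\left[\frac1a-\frac1{2\min\{1-a,1-s\}}\right],\qquad s<1. \tag{25}$$

We also have $L(s)\ge(a-s)/(1-s)$ for all $s<1$, and hence

$$L(s)\ge\max\{4\pi(s),\ 2\pi(s)+(a-s)^2\},\qquad0\le s\le a. \tag{26}$$

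The hypothesis and the Cauchy–Schwarz inequality give

$$\sum_{i>1}\pi(v_i)\ge\omega(\omega-a),\qquad\sum_{i>1}(a-v_i)^2\ge\frac{\omega^2(\omega-a)^2}{1-\omega^2}. \tag{27}$$

Put $Y=(1-a)^2/(1-\omega)$, so that $L(0)+L(\omega)=-\log Y$.

*Case 1: $a\le1/2$ and $\omega\le3/4$.* The bracket in (25) is nonnegative for every $s=v_i$. Hence $S\ge a$.

*Case 2: $a\le1/2$ and $\omega>\sqrt3/2$.* For $i>1$ we have $v_i<1/2$, so the bracket is at least $1$. By (25) and (27),

$$(1-a)\sum_iL(v_i)\ge(\omega-a)^2\left[2-\frac1{2(1-\omega)}+\frac{\omega^2}{1-\omega^2}\right]=(\omega-a)^2\left[2-\frac{2\omega+1}{2\omega+2}\right]\ge0.$$

Again $S\ge a$.

*Case 3: $a>1/2$ and $\omega>\sqrt3/2$.* Here $v_i<a$ for $i>1$, and $\omega^2/(1+\omega)\ge0.4$. Moreover,

$$(\omega-a)^2/(1-\omega)=Y-2(\omega-a)-(1-\omega).$$

By (26) and (27),

$$\begin{aligned}S&\ge2\omega(\omega-a)+0.4\,[Y-2(\omega-a)-(1-\omega)]-\log Y\\&\ge1+\log0.4-0.4\,(1-\sqrt3/2)>0.03.\end{aligned}$$

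*Case 4: none of the above.* Then $1/2<\omega\le\sqrt3/2$. We claim that

$$\sum_{i>1}L(v_i)\ge4\omega(\omega-a)-0.26. \tag{28}$$

If $a\le1/2$, the bracket in (25) is nonnegative for $i>1$, and (28) follows from (27) and $a(1-a)\le1/4$. If $a>1/2$, at most two components with $i>1$ exceed $a$. Each such component $s\le1/\sqrt2$ satisfies

$$L(s)-4\pi(s)\ge-(s-a)(3.42-4s)\ge-(s-\tfrac12)(3.42-4s)\ge-0.13.$$

The other components satisfy (26), so (28) holds in this case too.

Using (28) and $\log(2\omega(1-a))\le2\omega(1-a)-1$, we obtain

$$S\ge1.74-4\omega(1-\omega)+\log(4\omega^2(1-\omega)).$$

If $\omega\le0.8$, then $4\omega^2(1-\omega)\ge1/2$, so $S\ge0.74-\log2>0.04$. If $\omega>0.8$, then $4\omega(1-\omega)\le0.64$ and $4\omega^2(1-\omega)\ge0.4$, so $S\ge1.1+\log0.4>0.18$. ∎

## Appendix B

**Proof of Lemma 3.1.** Choose coordinates on $H$ and regard linear forms as vectors in $\mathbb R^d$. Put $V=\sum_iD_i^2\,\mathsf w_i\mathsf w_i^T$, so that $\langle\mathsf a,\mathsf b\rangle_*=\mathsf a^TV^{-1}\mathsf b$. For $I\subseteq\{1,\dots,p\}$ with $|I|=d-1$, let $[\mathsf a]_I$ be the determinant with columns $\mathsf a$ and $\mathsf w_i$, $i\in I$. It does not depend on the weights.

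Expand $\det(V+\mathsf a\mathsf a^T)=(1+\mathsf a^TV^{-1}\mathsf a)\det V$ by the Cauchy–Binet formula, subtract $\det V$, and polarize. This gives

$$\langle\mathsf a,\mathsf b\rangle_*=\sum_Ic_I\,[\mathsf a]_I[\mathsf b]_I,\qquad c_I=\frac{\prod_{i\in I}D_i^2}{\det V}>0. \tag{29}$$

Let $U$ consist of the numbers $u_I=\log|[\mathsf b]_I/[\mathsf a]_I|$, taken over those $I$ for which both determinants are nonzero. For such $I$,

$$|\sigma[\mathsf a]_I\,\sigma'[\mathsf b]_I|\le\left(\sigma^2[\mathsf a]_I^2+\sigma'^2[\mathsf b]_I^2\right)\exp\left(-|\log(\sigma/\sigma')-u_I|\right).$$

For all other $I$ the left-hand side is zero. Multiplying by $c_I$, summing, and using (29) on both sides proves the lemma. ∎

## References

[1] I. Adler and R. D. C. Monteiro, *Limiting behavior of the affine scaling continuous trajectories for linear programming problems*, Mathematical Programming, 50 (1991), pp. 29–51.

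[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, arXiv:2206.08810, 2022.

[4] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, arXiv:1912.06252, 2019.

[5] I. I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Doklady Akademii Nauk SSSR, 174 (1967), pp. 747–748.

[6] I. I. Dikin and C. Roos, *Convergence of the dual variables for the primal affine scaling method with unit steps in the homogeneous case*, Journal of Optimization Theory and Applications, 95 (1997), pp. 305–321.

[7] N. Megiddo and M. Shub, *Boundary behavior of interior point algorithms in linear programming*, Mathematics of Operations Research, 14 (1989).

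[8] R. D. C. Monteiro and T. Tsuchiya, *Global convergence of the affine scaling algorithm for convex quadratic programming*, manuscript, March 1995; revised version in SIAM Journal on Optimization, 8 (1998), pp. 26–58.

[9] P. Richtárik and H. Li, *A sharper theory of ball-proximal optimization: convergence and radius selection*, arXiv:2609.35147, 2026.

[10] J. Sun, *A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions*, Mathematical Programming, 60 (1993), pp. 69–79.

[11] P. Tseng and Z. Q. Luo, *On the convergence of the affine-scaling algorithm*, Mathematical Programming, 56 (1992), pp. 301–319.

[12] T. Tsuchiya, *Global convergence of the affine scaling methods for degenerate linear programming problems*, Mathematical Programming, 52 (1991), pp. 377–404.

[13] T. Tsuchiya, *Global convergence property of the affine scaling methods for primal degenerate linear programming problems*, Mathematics of Operations Research, 17 (1992), pp. 527–557.

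[14] T. Tsuchiya and M. Muramatsu, *Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems*, SIAM Journal on Optimization, 5 (1995), pp. 525–551.

[15] R. J. Vanderbei and J. C. Lagarias, *I. I. Dikin's convergence result for the affine-scaling algorithm*, Contemporary Mathematics, 114 (1990), pp. 109–119.

[16] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming, 74 (1996), pp. 79–120.

[17] Y. Ye and E. Tse, *An extension of Karmarkar's projective algorithm for convex quadratic programming*, Mathematical Programming, 44 (1989).
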